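\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\degen}{\mathrel{\rightsquigarrow}}
\newcommand{\PP}{\mathbb P}
\newcommand{\cO}{\mathcal O}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\corank}{corank}
\DeclareMathOperator{\mult}{mult}
\numberwithin{equation}{section}
\title{Separation of a Shared Tensor Leg Along a Variety\\
and the Seshadri Constants of the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We extend the shared-leg separation in Proposition 2.1 of L\"u,
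\emph{Polynomial Separation of a Shared Tensor Leg and Matrix
Multiplication in Arbitrary Characteristic}, to blocks that read
prescribed linear combinations of $M$ copies of the shared input.
We ask how many copies $r$ of a matched sum are needed to produce these
blocks, each tensored with an $n$-dimensional dot product, in the worst
case over any number of blocks. The field is algebraically closed and
all degenerations are allowed. If the combinations range over a fixed
irreducible projective variety of dimension $d\geq1$, the answer is
$n+\Theta(n^{1-1/d})$. For a curve and large $n$, it is $n$ plus the
degree. For arbitrary combinations of three inputs, $r$ copies suffice
if and only if $n\leq r-\sqrt r$. Over $\mathbb C$, the amortized loss
for three inputs is exactly the reciprocal of the $r$-point Seshadri
constant of the plane. Nagata's inequality for plane curves is therefore
equivalent to a statement about degenerations of tensors.
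\end{abstract}

\section{The question and its setting}

Separation turns $N$ tensor blocks with a common input into independent
blocks. It is a key step in OpenAI's bound $\omega\leq9/4$
\cite[Proposition 3.1]{OAI}. L\"u \cite[Proposition 2.1]{Lu} performs it
with $N+n-1$ copies of the source while retaining an $n$-dimensional dot
product. Monomial degenerations with the same count appear in
\cite[Proposition 3.5]{ABZ} and \cite[Lemma 3.4]{DLSW}.

L\"u's proof has an additional feature. The $h$th block receives the
value $p(a_h)$ of a polynomial of degree less than $M$, and the price
$M+n-1$ does not depend on how many points $a_h$ are used. Thus it serves
any number of blocks, provided that the linear forms they read lie on a
rational normal curve. We ask for the price when these forms lie on
another variety, or are unrestricted. To our knowledge, this question
has not been considered before.

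We keep the notation of \cite{Lu}. The field $F$ is algebraically closed,
of any characteristic unless stated otherwise. The matched sum of
trilinear forms $A_h:X\times Y_h\times Z_h\to F$, for $1\leq h\leq N$, is
$A(x,y,z)=\sum_hA_h(x,y_h,z_h)$. The tensor $B_X(n)$ is
$x\sum_{j=1}^ny_jz_j$. We write $A\degen B$ if some pullback of $A$ along
three maps over $F[\eps,\eps^{-1}]$ is a polynomial in $\eps$ with
constant term $B$. The tensors of a given format that arise in this way
form the Zariski closure of the set of restrictions of $A$
\cite[Theorem 5.8]{Str}.

Let $P$ be a space of dimension $M$. Given nonzero
$v_1,\ldots,v_N\in P^\vee$, called the \emph{reads}, put
\[
 A[v](x\otimes p,y,z)=\sum_{h=1}^N v_h(p)\,A_h(x,y_h,z_h).
\]
The first space of $A[v]$ is $X\otimes P$. When the reads form a basis,
$A[v]$ is the direct sum of the blocks.

Let $\PP^{M-1}$ be the space of lines in $P^\vee$, and fix an irreducible
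closed subvariety $V\subseteq\PP^{M-1}$ of dimension $d\geq1$ and degree
$\delta$. For integers $r,m\geq1$ and $n\geq0$, call $(r,m,n)$
\emph{feasible} for $V$ if
\begin{equation}\label{eq:feasible}
 \bigl(A\otimes B_X(m)\bigr)^{\oplus r}\degen A[v]\otimes B_X(n)
\end{equation}
for every $N$, every matched sum of $N$ blocks, and all reads with
$[v_h]\in V$. The degeneration may depend on the blocks and the reads in
any way. Define the \emph{loss} and the \emph{amortized loss} by
\begin{align*}
 \Delta_V(r)&=r-\sup\{n:(r,1,n)\text{ is feasible}\},\\
 \Delta_V^*(r)&=r-\sup\{n/m:(r,m,n)\text{ is feasible}\}.
\end{align*}
Thus $\Delta_V^*(r)\leq\Delta_V(r)\leq r$.

For unrestricted reads and $m=1$, the earlier results give
\eqref{eq:feasible} with $r=N+n-1$, which grows with the number of
blocks. Spending $M$ copies on each coordinate of the dot product gives
$r=Mn$. For fixed $M\geq2$, we show that the optimum is
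$n+\Theta(n^{1-1/(M-1)})$. This is a case of
Theorem~\ref{thm:general}, which gives the order of the loss for every
$V$. Theorems~\ref{thm:plane} and~\ref{thm:seshadri} determine the two
losses exactly for $V=\PP^2$, the second over $\mathbb C$.

\section{Separation by multiplication on a curve}

Say that a list $c_1,\ldots,c_s\in P^\vee$ \emph{delivers $v\in P^\vee$
in dimension $n$} if there are matrices $\gamma,\beta$ over
$F[\eps,\eps^{-1}]$ such that
\begin{equation}\label{eq:deliver}
 \gamma\,\diag\bigl(c_1(p),\ldots,c_s(p)\bigr)\,\beta
 =v(p)I_n+\eps E(p)\qquad(p\in P),
\end{equation}
with $E(p)$ polynomial in $\eps$. This property depends only on the
points $[c_i]$ and $[v]$.

\begin{proposition}[Separation on a curve]\label{prop:curve}
Let $\Gamma$ be a smooth connected projective curve, let
$\nu:\Gamma\to\PP^{M-1}$ be a morphism, and put $e=\deg\nu^*\cO(1)$.
Let $b_1,\ldots,b_s\in\Gamma$ be distinct, with $s>e$. Then, for every
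$a\in\Gamma$, the list $\nu(b_1),\ldots,\nu(b_s)$ delivers $\nu(a)$ in
dimension $s-e$.
\end{proposition}

\begin{proof}
Choose representatives $c_i$ of $\nu(b_i)$ and $v$ of $\nu(a)$. Put
$\mathcal H=\nu^*\cO(1)$ and $D=b_1+\cdots+b_s$. Each $p\in P$ gives a
section of $\mathcal H$. If $\Gamma$ has genus $g$, a general line bundle
$\mathcal N$ of degree $g-1$ has $H^0=H^1=0$. Evaluation on $D$ is
therefore an isomorphism
\[
 W:=H^0(\mathcal N(D))\longrightarrow F^s.
\]
The bundle $\mathcal N(D)\otimes\mathcal H^{-1}$ has Euler characteristic
$n:=s-e$, so it has an $n$-dimensional space of sections $Q$.

Consider multiplication $P\times Q\to W$. Trivialize the bundles at each
$b_i$ so that $p$ takes the value $c_i(p)$ there. The product $pq$ is
recovered linearly from its values $c_i(p)q(b_i)$. Hence, for any
$q_1,\ldots,q_n\in Q$ and $\psi_1,\ldots,\psi_n\in W^\vee$, there are
constant matrices $\gamma_0,\beta_0$ with
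\[
 \bigl(\psi_i(pq_j)\bigr)_{i,j}
 =\gamma_0\,\diag\bigl(c_1(p),\ldots,c_s(p)\bigr)\,\beta_0.
\]

We make this matrix triangular. Take a local parameter $u$ at $a$, and
trivialize the bundles near $a$ so that $p=v(p)+O(u)$. A nonzero section
has a nonzero expansion in $u$, because $\Gamma$ is integral. Thus $Q$
has a basis
\[
 q_j=u^{o_j}+\text{higher terms},\qquad o_1<\cdots<o_n.
\]
Let $\psi_i$ take the coefficient of $u^{o_i}$. Then $\psi_i(pq_j)$ is
zero for $i<j$ and equals $v(p)$ for $i=j$. Multiplying row $i$ by
$\eps^i$ and column $j$ by $\eps^{-j}$ gives \eqref{eq:deliver}.
\end{proof}

For the rational normal curve, $e=M-1$ and this is the construction of
\cite{Lu}. Multiplying sections by interpolation on a curve of higher
genus is an idea of Chudnovsky and Chudnovsky \cite{CC}. Here the genus
costs nothing. Moreover, different blocks may use different curves, as
long as all these curves pass through the same points $[c_i]$.

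\begin{proposition}\label{prop:assemble}
Let $c_1,\ldots,c_r\in P^\vee$. Suppose that the list in which each $c_i$
is repeated $m$ times delivers, in dimension $n$, every point of a dense
subset of $V$. Then $(r,m,n)$ is feasible for $V$.
\end{proposition}

\begin{proof}
Pull back the first leg of $(A\otimes B_X(m))^{\oplus r}$ along
$x\otimes p\mapsto(c_i(p)x)_{i\leq r}$. The result is the matched sum of
the tensors $A_h\otimes C$, where $C$ is the matrix of linear forms
$\diag(c_1(p),\ldots,c_r(p))\otimes I_m$. If every $[v_h]$ lies in the
dense subset, apply the matrices that deliver $v_h$ to the last two legs
of the $h$th sector. The constant term is $A[v]\otimes B_X(n)$.

This target depends linearly on $(v_1,\ldots,v_N)$, and the degenerations
of a fixed tensor form a closed set. So \eqref{eq:feasible} holds for all
reads on $V$.
\end{proof}

\begin{corollary}\label{cor:upper}
If $k\geq1$ and $r\leq\delta k^d$, then
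\begin{equation}\label{eq:upper}
 \boxed{\Delta_V(r)\leq\delta k^{d-1}.}
\end{equation}
\end{corollary}

\begin{proof}
We may assume $r>\delta k^{d-1}$. For $d=1$, apply the two propositions
to any $r$ distinct points on the normalization of $V$.

Let $d\geq2$. Since $\cO_V(k)$ is very ample, Bertini's theorems apply in
every characteristic. A general $d$-dimensional space of forms of degree
$k$ cuts out $\delta k^d$ distinct points on $V$. The
$(d-1)$-dimensional spaces in a dense open set, which we call good, cut
out integral curves of degree $\delta k^{d-1}$. By choosing a general
flag, we obtain a $d$-dimensional space $\Lambda$ that cuts out a set $Z$
of $\delta k^d$ points and whose general hyperplane is good. Fix $r$
points of $Z$.

For $a\in V\setminus Z$, let $\Lambda_a\subset\Lambda$ be the hyperplane
of forms vanishing at $a$. Every good hyperplane occurs in this way,
since its curve has points outside $Z$. Hence $\Lambda_a$ is good for
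$a$ in a dense open subset of $V$. Its curve contains both $a$ and $Z$.
Lift $a$ and the $r$ fixed points to the normalization of this curve.
By Proposition~\ref{prop:curve}, the fixed points deliver $a$ in
dimension $r-\delta k^{d-1}$. Now use Proposition~\ref{prop:assemble}.
\end{proof}

\section{The rank comparison}

For the lower bound we substitute matrices for the variables of the first
leg and compare ranks, as in the method of flattenings (see, for example,
\cite{LO}). We choose the matrices \emph{after} seeing the degeneration.
Their entries then depend on $\eps$, so we must control their limit.

Put $K=F((\eps))$. The valuation ring $R'$ of a finite extension $K'/K$
is a complete discrete valuation ring with residue field $F$. Fix a basis
$p_1,\ldots,p_M$ of $P$. A \emph{linear matrix over $R'$} is
$L=\sum_jp_jL_j$, where the $L_j$ are square matrices over $R'$ of a
common size. We write $L(c)=\sum_jc(p_j)L_j$, and we use a bar for
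reduction modulo the maximal ideal. Let $H_V$ be the Hilbert function
of $V$.

\begin{proposition}\label{prop:rank}
Fix integers $r,s\geq1$ and a real number $\tau$. Suppose that for all
$c_1,\ldots,c_r\in P^\vee\otimes K$ there are a finite extension $K'/K$
and an $s\times s$ linear matrix $L$ over $R'$ such that
\[
 \det\bar L\text{ does not vanish identically on }V,
 \qquad \sum_{i=1}^r\corank L(c_i)\geq\tau s.
\]
Then $\Delta_V^*(r)\geq\tau$.
\end{proposition}

\begin{proof}
Let $(r,m,n)$ be feasible, put $H=H_V(s)$, and let $N>H$. Choose $N$
general reads on $V$. Any $H$ of them impose independent conditions on
forms of degree $s$. Hence a form of degree $s$ that is nonzero on $V$
vanishes at fewer than $H$ of the reads.

Take every block to be the scalar tensor $xyz$. In
\eqref{eq:feasible}, the map on the first leg is then
$p\mapsto(c_1(p),\ldots,c_r(p))$ for some $c_i\in P^\vee\otimes K$, and
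the degeneration is an identity
\[
 \gamma\bigl(\diag(c_i(p))_{i\leq r}\otimes I_{Nm}\bigr)\beta
 =\diag(v_h(p))_{h\leq N}\otimes I_n+\eps E(p),
\]
with $E(p)$ polynomial in $\eps$. Choose $L$ for these $c_i$. Tensor the
identity for $p=p_j$ with $L_j$, and sum over $j$. The left side becomes
\[
 (\gamma\otimes I_s)
 \Bigl(\bigoplus_iL(c_i)^{\oplus Nm}\Bigr)(\beta\otimes I_s),
\]
which has rank at most $Nm(r-\tau)s$. The right side becomes a matrix
over $R'$ with reduction $\bigoplus_h\bar L(v_h)^{\oplus n}$. At least
$N-H$ of the matrices $\bar L(v_h)$ are invertible. Reduction cannot
increase rank, so
\[
 Nm(r-\tau)\geq n(N-H).
\]
Since $H$ does not depend on $N$, letting $N\to\infty$ gives
$n/m\leq r-\tau$.
\end{proof}

We obtain $L$ as a root of a form that vanishes at the $c_i$. Such roots
come from generalized Clifford algebras \cite{Ch,BH}; we recall the
construction to show that it has no denominators.

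\begin{proposition}\label{prop:lower}
If $k\geq1$ is nonzero in $F$ and $H_V(k)>r$, then
$\Delta_V^*(r)\geq r/k$.
\end{proposition}

\begin{proof}
Among the forms of degree $k$ over $F$, choose a complement $\Lambda$ to
those vanishing on $V$. Its dimension exceeds $r$. Given
$c_1,\ldots,c_r\in P^\vee\otimes K$, there is thus a nonzero
$f\in\Lambda\otimes K$ with $f(c_i)=0$ for all $i$. Scale $f$ so that its
coefficients lie in $F[[\eps]]$ and $\bar f\neq0$. Then
$\bar f\in\Lambda$ is nonzero on $V$.

Write $f=w_1+\cdots+w_J$, with one term, possibly zero, for each monomial
of degree $k$. Each $w_j$ is a product of $k$ linear forms over
$F[[\eps]]$. Let $T_j$ be the $k\times k$ cyclic shift with these forms
as weights, so that $T_j^k=w_jI$. For a primitive $k$th root of unity
$\zeta$, the matrix $\Omega=\diag(1,\zeta,\ldots,\zeta^{k-1})$ satisfies
$\Omega T_j=\zeta T_j\Omega$. Put
\[
 U_j=\Omega^{\otimes(j-1)}\otimes T_j\otimes I^{\otimes(J-j)},
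 \qquad L=U_1+\cdots+U_J.
\]
Then $U_jU_i=\zeta U_iU_j$ for $i<j$. By the $q$-binomial theorem,
$U'U=\zeta UU'$ implies $(U+U')^k=U^k+U'^k$. Induction on the number of
terms gives $L^k=fI$.

The size $s=k^J$ of $L$ is independent of the $c_i$. Since
$\bar L^k=\bar fI$, the determinant of $\bar L$ is nonzero on $V$. Since
$L(c_i)^k=0$, each $L(c_i)$ has corank at least $s/k$.
Proposition~\ref{prop:rank} applies with $\tau=r/k$.
\end{proof}

\begin{theorem}\label{thm:general}
Let $V$ be a fixed irreducible projective variety of dimension $d\geq1$
and degree $\delta$. As $r\to\infty$,
\[
 \bigl((\delta/d!)^{1/d}-o(1)\bigr)r^{1-1/d}
 \leq\Delta_V^*(r)\leq\Delta_V(r)
 \leq\bigl(\delta^{1/d}+o(1)\bigr)r^{1-1/d}.
\]
If $V$ is a curve, then $\Delta_V(r)\leq\delta$ for all $r$, with
equality for all sufficiently large $r$.
\end{theorem}

\begin{proof}
For the upper bounds, take $k=\lceil(r/\delta)^{1/d}\rceil$ in
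\eqref{eq:upper}. For the lower bound, use $H_V(k)\sim\delta k^d/d!$.
One of any two consecutive integers is nonzero in $F$, so
Proposition~\ref{prop:lower} applies with some
$k\sim(d!\,r/\delta)^{1/d}$. When $d=1$, the integer $\Delta_V(r)$ lies
between $\delta-o(1)$ and $\delta$.
\end{proof}

\section{The exact cost for three inputs}

Let $M=3$ and $V=\PP^2$, with coordinates $x_1,x_2,x_3$. The bounds in
Theorem~\ref{thm:general} then differ by a factor of $\sqrt2$. We close
this gap with curves that have high multiplicity at the $c_i$.

A line bundle without cohomology on a plane curve gives a determinantal
representation \cite{Be}. On a singular curve, a bundle on the
normalization gives one whose corank equals the multiplicity; see
\cite{KV}. We need a version that remains nonsingular at $\eps=0$, even
if the points collide and the curve becomes nonreduced.

\begin{proposition}\label{prop:det}
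Let $f\in K[x_1,x_2,x_3]$ be a nonzero form of degree $e\geq1$. There are
a finite extension $K'/K$ and an $e\times e$ linear matrix $L$ over $R'$
such that $\det\bar L\neq0$ and
\[
 \corank L(c)\geq\mult_{[c]}f\qquad(0\neq c\in K^3).
\]
\end{proposition}

\begin{proof}
Coranks and multiplicities are unchanged by field extension. We therefore
pass freely to finite extensions, writing $K$ for the current field and
$R$ for its valuation ring. Multiplicities add under products and coranks
add under block sums, so we may assume that $f$ is absolutely
irreducible.

Scale $f$ to have coefficients in $R$ and nonzero reduction. After a
change of coordinates over $F$ and division by a unit, it is monic in
$x_3$. The scheme $\mathcal X=\{f=0\}\subset\PP^2_R$ is integral and flat
over $R$, and $(x_1:x_2)$ maps it finitely onto $\PP^1_R$ with degree $e$.
Let $\mathcal C$ be its normalization, which is finite over $\mathcal X$
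because $R$ is excellent.

We use the reduced fibre theorem \cite[Tag 09IL]{Stacks}: for a flat
scheme of finite type over a complete discrete valuation ring, there is a
finite extension of the fraction field after which the normalized base
change is smooth over the base at the generic points of its fibres. Make
this extension. The normal two-dimensional scheme $\mathcal C$ is
Cohen--Macaulay. Its special fibre $\bar{\mathcal C}$ thus has no
embedded points, and so is a reduced curve. Also, the finite map
$\pi:\mathcal C\to\PP^1_R$ is flat, since its target is regular.

We next find a line bundle $\mathcal L$ on $\mathcal C$ with
\begin{equation}\label{eq:acyclic}
 H^0(\bar{\mathcal C},\bar{\mathcal L})
 =H^1(\bar{\mathcal C},\bar{\mathcal L})=0.
\end{equation}
Start with a high power of $\pi^*\cO(1)$, so that $H^1=0$. If
$H^0\neq0$, reducedness gives a smooth point $z\in\bar{\mathcal C}$ at
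which some section does not vanish. Twisting by $-z$ lowers $h^0$ by one
and keeps $H^1=0$. By Hensel's lemma, $z$ lifts to a section of
$\mathcal C$ over $R$ inside the smooth locus. This section is a Cartier
divisor, so the twist can be made on $\mathcal C$. Finitely many such
steps give \eqref{eq:acyclic}.

Now $\mathcal E=\pi_*\mathcal L$ is a vector bundle of rank $e$ on
$\PP^1_R$. Its reduction has no cohomology and is therefore
$\cO(-1)^e$. Since $H^1(\bar{\mathcal E}(1))=0$, a basis of sections of
$\bar{\mathcal E}(1)$ lifts to a map $\cO^e\to\mathcal E(1)$. This map is
an isomorphism along the special fibre, and hence everywhere by
properness. Thus $\mathcal E\cong\cO(-1)^e$. Multiplication by $x_3$ is a
map $\mathcal E\to\mathcal E(1)$, given by $x_1U_1+x_2U_2$ for two
matrices $U_1,U_2$ over $R$. Put
\[
 L=x_3I-x_1U_1-x_2U_2.
\]
The determinant of $\bar L$ is monic in $x_3$, so it is nonzero.

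It remains to compute the corank at a point $[c]$ of the curve. One of
$x_1,x_2$ is nonzero there, and we work in the corresponding chart. Let
$(S,\mathfrak m)$ be the local ring of $\mathcal X_K$ at $[c]$. Its
normalization $\widetilde S$ is a semilocal principal ideal domain, on
which $\mathcal L$ is trivial. The cokernel of $L(c)$ is obtained from
$\mathcal E$ by setting the two affine coordinates equal to their values
at $[c]$. It is therefore $\widetilde S/\mathfrak m\widetilde S$. As
$\mathfrak m\widetilde S$ is principal,
\[
 \dim_K\widetilde S/\mathfrak m^j\widetilde S=j\corank L(c)
 \qquad(j\geq1).
\]
So the corank is the Hilbert--Samuel multiplicity of the $S$-module
$\widetilde S$. This finite module has rank one, and its multiplicity
equals that of $S$, which is $\mult_{[c]}f$.
\end{proof}

Call a tuple of integers $(e;\mu_1,\ldots,\mu_r)$, with $e\geq1$ and
$0\leq\mu_i\leq e$, \emph{universal} if any $r$ points of $\PP^2(K)$, not
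necessarily distinct, admit a nonzero form of degree $e$ over $K$ with
multiplicity at least $\mu_i$ at the $i$th point. For every universal
tuple, Propositions~\ref{prop:rank} and~\ref{prop:det} with $s=e$ give
\begin{equation}\label{eq:mult}
 \Delta_{\PP^2}^*(r)\geq\frac{\mu_1+\cdots+\mu_r}{e}.
\end{equation}
If some $c_i$ in Proposition~\ref{prop:rank} is zero, choose any point in
its place; the matrix $L(0)$ has corank $e\geq\mu_i$.

\begin{theorem}\label{thm:plane}
Over every algebraically closed field, and for every $r\geq1$,
\[
 \boxed{\Delta_{\PP^2}(r)=\lceil\sqrt r\,\rceil.}
\]
Equivalently, $A^{\oplus r}\degen A[v]\otimes B_X(n)$ for all matched
sums and all reads of three inputs if and only if $n\leq r-\sqrt r$.
\end{theorem}

\begin{proof}
The upper bound is \eqref{eq:upper} with $k=\lceil\sqrt r\,\rceil$. For
the lower bound, let $\mu\geq1$ and $e=\lceil(\mu+1)\sqrt r\,\rceil$.
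Then
\[
 \binom{e+2}{2}>r\binom{\mu+1}{2},
\]
so a count of linear conditions shows that $(e;\mu,\ldots,\mu)$ is
universal. Letting $\mu\to\infty$ in \eqref{eq:mult} gives
$\Delta_{\PP^2}^*(r)\geq\sqrt r$. Finally, $\Delta_{\PP^2}(r)$ is an
integer no smaller than $\Delta_{\PP^2}^*(r)$.
\end{proof}

In particular, the count $M+n-1$ of \cite{Lu} serves arbitrary reads of
three inputs for $n=1,2$, and fails for every $n\geq3$.

Now let $F=\mathbb C$, choose very general points
$c_1,\ldots,c_r\in\PP^2$, and put
\[
 \sigma_r=\sup_f\frac{\sum_i\mult_{c_i}f}{\deg f},
\]
where $f$ runs over nonzero forms of positive degree. The number
$1/\sigma_r$ is the $r$-point Seshadri constant of the plane. The count
above shows that $\sigma_r\geq\sqrt r$.

\begin{theorem}\label{thm:seshadri}
Over $\mathbb C$, we have $\Delta_{\PP^2}^*(r)=\sigma_r$ for every
$r\geq1$.
\end{theorem}

\begin{proof}
A nonzero form with given degree and given lower bounds on its
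multiplicities exists exactly when certain minors, polynomial in the
coordinates of the points, vanish. There are countably many such minors
altogether. Those that vanish at our very general points therefore vanish
identically, and so also at all points over $K$. Hence every form $f$ in
the definition of $\sigma_r$ gives a universal tuple. By \eqref{eq:mult},
$\Delta_{\PP^2}^*(r)\geq\sigma_r$.

Conversely, take positive integers $e,m$ with $e/m>\sigma_r$. We show
that $\Delta_{\PP^2}^*(r)\leq e/m$, and may assume $e<rm$. Blow up the
points $c_i$. Let $E_0$ be the pullback of a line and $E_1,\ldots,E_r$
the exceptional curves, and put
\[
 G=eE_0-m(E_1+\cdots+E_r).
\]
We have $G^2=e^2-rm^2>0$ and $G\cdot E_i=m>0$ for $i\geq1$. By the
definition of $\sigma_r$, the class $G$ also meets the strict transform
of every plane curve positively. The Nakai--Moishezon criterion shows
that $G$ is ample. Replacing $(e,m)$ by a multiple, we make it very
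ample.

A general $\Gamma\in|G|$ is smooth and connected, and meets each
exceptional curve in $m$ distinct points. Such curves sweep out a dense
subset of the surface. The blow-down $\nu:\Gamma\to\PP^2$ has
$\deg\nu^*\cO(1)=e$ and sends $m$ distinct points to each $c_i$. By
Proposition~\ref{prop:curve}, the list in which each $c_i$ is repeated
$m$ times delivers every point of $\nu(\Gamma)$ in dimension $rm-e$.
Proposition~\ref{prop:assemble} shows that $(r,m,rm-e)$ is feasible.
Letting $e/m$ decrease to $\sigma_r$ completes the proof.
\end{proof}

Nagata \cite{Na} conjectured that $\sum_i\mult_{c_i}f<\sqrt r\,\deg f$
for all such $f$ when $r\geq10$. By Theorem~\ref{thm:seshadri}, the
non-strict form of this inequality is equivalent to
$\Delta_{\PP^2}^*(r)=\sqrt r$. The conjecture was proved in a recent
preprint of OpenAI \cite{OAIN}; see also \cite{Te}. The values of
$\sigma_r$ for $r\leq9$ are classical \cite{SS}. These results are used
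only in the following corollary.

\begin{corollary}
Over $\mathbb C$, the amortized loss for three inputs is $\sqrt r$ for
every $r\geq9$. For $r=1,\ldots,8$ it is
\[
 1,\quad2,\quad2,\quad2,\quad\tfrac52,\quad\tfrac52,\quad
 \tfrac83,\quad\tfrac{17}{6}.
\]
\end{corollary}

\section{The situation with many inputs}

The plane suggests the formula
$\Delta_{\PP^d}(r)=\lceil r^{1-1/d}\rceil$. This fails in high dimension.
To see it, we use the substitution $t=a+\eps u$ of \cite{Lu} at a point
$a$ with coordinates in a finite algebra. The algebra is the one used by
Bernardi and Ranestad \cite{BR} to bound the cactus rank of cubics.

\begin{proposition}
Let $d=\binom{w+3}{3}-1$. For all sufficiently large $w$, there is an $r$
with $\Delta_{\PP^d}(r)<r^{1-1/d}$.
\end{proposition}

\begin{proof}
Let $P=F[t_1,\ldots,t_w]_{\leq3}$, and put
\[
 n=\binom{2w}{w},\qquad s=\binom{2w+3}{w}\leq8n,\qquad r=(2w+2)s.
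\]
Choose $s$ points of $F^w$ at which evaluation identifies
$F[t]_{\leq w+3}$ with $F^s$. Our list consists of these evaluations on
$P$, each repeated $2w+2$ times.

Extend a nonzero $v\in P^\vee$ to $F[t]$ by zero on monomials of degree
greater than three. The form $(g,q)\mapsto v(gq)$ vanishes when $g$ and
$q$ are both monomials of degree at least two, so its rank is at most
$2w+2$. Its kernel is an ideal. Let $\mathcal A$ be the quotient algebra
and $a\in\mathcal A^w$ the image of $t$. Then $v$ factors through
$\mathcal A$, and $v(p(a))=v(p)$.

As an $F$-linear map, multiplication by $p(t)$ from
$\mathcal A[t]_{\leq w}$ to $\mathcal A[t]_{\leq w+3}$ consists of
$\dim\mathcal A\leq2w+2$ ordinary multiplications by $p$. By
interpolation, it is obtained from the diagonal matrix of our list by
constant maps on the two sides. The substitution $t=a+\eps u$ is
invertible over $F[\eps,\eps^{-1}]$ and preserves both degree bounds. It
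turns this map into multiplication by $p(a+\eps u)$. Restrict the inputs
to the monomials $u^\alpha$ with $|\alpha|\leq w$, and apply $v$ to the
coefficients of the same monomials in the output. At $\eps=0$ the result
is $v(p)I_n$.

By Proposition~\ref{prop:assemble},
\[
 \frac{\Delta_{\PP^d}(r)}{r}\leq1-\frac nr\leq1-\frac1{16(w+1)}.
\]
On the other hand, $\log r=O(w)$ and $d\sim w^3/6$, so
$r^{-1/d}=1-O(w^{-2})$.
\end{proof}

For varieties of dimension at least two other than a plane, we have
determined the order of the loss but not its leading constant. The two
constants in Theorem~\ref{thm:general} differ by the factor
$(d!)^{1/d}$. We do not derive a new bound on $\omega$ from these
results.

\end{document}
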